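# AN UNCERTAINTY PRINCIPLE FOR ONLINE LEARNING UNDER TWO MEAN-VARIANCE MEASURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Risk in a multi-armed bandit can mean the variation of the rewards within one run, or the variation of the total reward from run to run. Vakili and Zhao studied a mean-variance regret for each. We ask how small a single policy can make both, and we answer for any number of Gaussian arms with unknown means and variances. In the worst case the frontier is a line segment, and sublinear regret of the first kind forces the largest possible regret of the second kind. On average over a prior, the frontier is a hyperbola: the product of the two regrets is of order $T^2$. We find the exact constant of this product when the first regret lies between $\sqrt T$ and $T$. It is a weighted area of the set of models in which the two best arms tie.

***Index Terms*—** Multi-armed bandit, mean-variance, Pareto frontier, Bayes regret.

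## 1. INTRODUCTION

### 1.1. Two Measures of Risk in MAB

In a multi-armed bandit (MAB), a player makes $T$ successive choices among $K$ arms with unknown reward distributions. Following Markowitz [2], a risk-averse player scores a random reward by its variance minus $\rho>0$ times its mean.

Vakili and Zhao [1] apply this score in two ways. The *mean-variance of observations* penalizes the spread of the rewards within a run and leads to a regret $R^{(1)}$. The *mean-variance of total reward* penalizes the variance of their sum and leads to a regret $R^{(2)}$. For a fixed model with a unique best arm, [1] reports polylogarithmic regret under both measures for one policy, MV-UCB, although its simulations favor a different tuning for each.

### 1.2. Controlling Both Risks

An investor may want a steady income as well as a predictable total. We therefore ask which pairs $(R^{(1)},R^{(2)})$ one policy can achieve.

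The two goals conflict when two arms have nearly equal mean-variances and different means. A policy that shares its time between them produces uneven rewards. A policy that commits to one of them makes a random choice, so its total is unpredictable.

For the worst case over a sufficiently wide class with means in $[0,\Gamma_0]$, Theorems 1 and 2 show that the asymptotic frontier is
$$\frac{\sup R^{(1)}}{T}+\frac{\sup R^{(2)}}{T^2}=\frac{\Gamma_0^2}{4}.$$

Our main result shows that the conflict survives averaging, even though near-ties are rare. Let $\langle\cdot\rangle$ denote the average over a continuous prior that is positive at some such tie, and let
$$\Phi_T(B)=\inf\{\langle R^{(2)}\rangle:\ \langle R^{(1)}\rangle\le B\},$$
where the infimum is over all policies. Theorems 3 and 4 give
$$\Phi_T(B)\asymp \frac{T^2}{B}\quad (C_0T^{1/3}\le B\ll T),\qquad \Phi_T(B)=(P^2+o(1))\frac{T^2}{B}\quad(\sqrt T\ll B\ll T).$$
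Budgets $B\ll T^{1/3}$ are infeasible. The constant $P$, defined in (9), is an integral over the tied models. With three or more arms, the allocation that attains it can give a constant share of the plays to a strictly suboptimal arm.

### 1.3. Related Work

The first measure was introduced for stochastic MAB in [3]. Its model-specific and worst-case regret orders were studied in [4], and Thompson sampling was analyzed for it in [5]. The second measure is treated in [1, 6]. These works take one measure at a time. To our knowledge, the joint frontier has not been studied.

The closest results concern risk-neutral MAB. Chen and Lu [7] show that worst-case regret, when sublinear, times the worst-case standard deviation of the play counts is $\Omega(T^{3/2})$. They match this up to logarithmic factors, and Wang, Ye and Zhong [8] reduce the gap to $O(\log K)$. In that setting, sharing time between tied arms costs no regret, so sublinear regret is compatible with $o(T)$ fluctuations. Theorem 1 shows that this fails here. Our average-case result also identifies an exact leading constant. Regret tails are studied in [9], and run-to-run disagreement of estimators is related to surface area in [10].

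Several of our tools are borrowed. Cramér–Rao bounds on the variance of adaptive allocations, and plug-in designs attaining them, appear in [11, 12] for a fixed target allocation. Our targets steepen with $T$ and are themselves optimized. Integration by parts against a prior is the device behind the van Trees inequality [13]. The treatment of a thin transition layer follows Modica and Mortola [14, 15], and our screening routine is a variant of phased elimination [16].

## 2. PRELIMINARIES

There are $K\ge2$ arms, and arm $k$ yields independent $N(\mu_k,v_k)$ rewards. The model $\theta=(\mu_k,v_k)_{k\le K}\in\Omega=(\mathbb R\times(0,\infty))^K$ is unknown. A policy may randomize, and it may depend on $T$ and on the class or prior against which it is judged.

Let $\pi(t)$ and $X(t)$ be the arm and the reward at time $t$. Put $S=\sum_{t\le T}X(t)$ and $Y=S/T$. Let $\xi_k=v_k-\rho\mu_k$, and let $*$ be an arm minimizing $\xi_k$. The two regrets, the first written with the sign convention of [4], are
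$$R^{(1)}=\mathbb E\Big[\sum_{t=1}^T(X(t)-Y)^2-\rho S\Big]-T\xi_*,\qquad R^{(2)}=\operatorname{Var}(S)-\rho\,\mathbb ES-T\xi_*. \tag{1}$$
Expectations and variances are always taken at a fixed $\theta$.

### 2.1. Notations and Assumptions

Let $\tau_k$ be the number of plays of arm $k$. Put $\Delta_k=\xi_k-\xi_*$, $\Delta=\min_{k\ne*}\Delta_k$, $m=\mathbb EY$ and $V=\operatorname{Var}(Y)$. Constants $c,C>0$ and all $O$ and $o$ terms are uniform over $\theta$ in a fixed compact set. In particular,
$$R^{(2)}=T^2V+O(T). \tag{2}$$

An *allocation* is a probability vector $w$ on the arms, and $e_k$ is the point mass at $k$. Define
$$c_k(x)=\Delta_k+(\mu_k-x)^2,\qquad A(w)=\sum_kw_kc_k(w\cdot\mu)=\sum_kw_k\Delta_k+\operatorname{Var}_w(\mu).$$

Let $L$ be the likelihood of the history, and set
$$s_k=\sqrt{2v_k^2+\rho^2v_k},\qquad D_k=\frac{2v_k^2\,\partial_{v_k}-\rho v_k\,\partial_{\mu_k}}{s_k},\qquad U_k=D_k\log L.$$
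Then $D_k\xi_k=s_k$. Each play of arm $k$ adds to $U_k$ a martingale increment of variance one. Hence, for any statistic $G$ of polynomial growth,
$$\mathbb EU_k=0,\qquad \mathbb E[U_kU_l]=\mathbf 1_{\{k=l\}}\mathbb E\tau_k,\qquad D_k\mathbb EG=\mathbb E[GU_k]. \tag{3}$$

We estimate $\theta$ by sample means and unbiased sample variances. If each arm is sampled a fixed number of times, at least $n\ge2$, the standard moment bounds give
$$\mathbb P[|\hat\theta-\theta|\ge y]\le C(ny^2)^{-6},\qquad \mathbb E|\hat\theta-\theta|^4\le Cn^{-2}. \tag{4}$$

### 2.2. Relations between the Two Risks

Identity (5) below is a recentered form of [4, Lemma 2].

**Lemma 1** *For every policy and every real $x$,*
$$R^{(1)}+T\,\mathbb E(Y-x)^2=\sum_k\mathbb E[\tau_k]\,c_k(x). \tag{5}$$
*In particular, $\bar w=\mathbb E\tau/T$ satisfies $m=\bar w\cdot\mu$ and*
$$R^{(1)}+TV=TA(\bar w). \tag{6}$$
*Moreover, with $Q=\mathbb E\sum_k\tau_kc_k(Y)$ and $T\ge2$,*
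$$|R^{(1)}-Q|\le C\sqrt{Q\log T},\qquad \mathbb E(Y-\mu_*)^2\le \frac CT\big(1+\mathbb E[T-\tau_*]\big). \tag{7}$$

*Proof.* Taking expectations in $\sum_t(X(t)-x)^2=\sum_t(X(t)-Y)^2+T(Y-x)^2$ gives (5). The choice $x=m$ gives (6).

Let $M_k=\sum_{t:\pi(t)=k}(X(t)-\mu_k)$. Expanding each square in (1) around $\mu_{\pi(t)}$ gives
$$R^{(1)}-Q=2\,\mathbb E\sum_kM_k(\mu_k-Y).$$
By Cauchy–Schwarz, this is at most $2(Q\sum_k\mathbb E[M_k^2/\tau_k])^{1/2}$ in absolute value, where $0/0=0$. Each $M_k^2/\tau_k$ is bounded by a maximum of $T$ squared $N(0,v_k)$ variables, whose mean is $O(\log T)$.

Finally, $S-T\mu_*=\sum_kM_k+O(T-\tau_*)$. Since $\mathbb E(\sum_kM_k)^2\le CT$ and $(T-\tau_*)^2\le T(T-\tau_*)$, the last bound follows. ∎

By (7), $R^{(1)}\ge-C\log T$, and by (2), $R^{(2)}\ge-CT$. Replacing $T\xi_*$ in (1) by the optimal values under a known model would therefore change none of our asymptotic results.

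## 3. THE WORST-CASE FRONTIER

We begin with the worst case at a given horizon, called finite-time regret in [1]. In this section, suprema are over the class
$$\big([0,\Gamma_0]\times[\underline v,\bar v]\big)^K,\qquad \underline v>0,\quad \bar v-\underline v\ge\rho\Gamma_0+\Gamma_0^2/2.$$

### 3.1. Lower Bound on Regret

**Theorem 1** *Every policy satisfies*
$$\sup R^{(1)}/T+\sup R^{(2)}/T^2\ge\Gamma_0^2/4-O(1/T).$$

*Proof.* By (2) and (6), it suffices to find a model with $A(\bar w)\ge\Gamma_0^2/4$. Give arm 1 mean $0$ and variance $v$. Give all other arms mean $\Gamma_0$ and variance $v'$. Move $(v,v')$ along the segment from $(\underline v,\bar v)$ to $(\bar v,\underline v)$.

At the start, $\Delta_k\ge\Gamma_0^2/2$ for $k\ne1$, so we are done if $\bar w_1\le1/2$ there. At the end, $\Delta_1\ge\Gamma_0^2/2$, so we are done if $\bar w_1\ge1/2$ there. Otherwise continuity gives a model with $\bar w_1=1/2$, where $\operatorname{Var}_{\bar w}(\mu)=\Gamma_0^2/4$. ∎

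Every policy has $V\le\Gamma_0^2/4+o(1)$ on this class. A policy with $\sup R^{(1)}=o(T)$ is thus asymptotically the worst possible for $\sup R^{(2)}$.

### 3.2. Risk-Averse Learning Algorithm

Fix $\lambda\in[0,1]$. Play each arm $\lceil\sqrt T\rceil$ times, form the allocation $\hat p_k\propto\exp(-T^{1/8}\hat\xi_k)$, and draw an arm $I$ from $\hat p$. Divide the remaining plays, up to rounding, in the proportions $(1-\sqrt\lambda)\hat p+\sqrt\lambda\,e_I$.

**Theorem 2** *This policy satisfies*
$$\sup R^{(1)}/T\le(1-\lambda)\Gamma_0^2/4+o(1),\qquad \sup R^{(2)}/T^2\le\lambda\Gamma_0^2/4+o(1).$$

*Proof.* Let $p_k\propto\exp(-T^{1/8}\xi_k)$. Then $\sum_kp_k\Delta_k=o(1)$, and (4) gives $\hat p-p=O(T^{-1/8})$ in $L^2$. Hence $\bar w$ and the law of $I$ both equal $p+o(1)$, and
$$Y=(1-\sqrt\lambda)\,p\cdot\mu+\sqrt\lambda\,\mu_I+o(1)\quad\text{in }L^2.$$
So $V=\lambda\operatorname{Var}_p(\mu)+o(1)$, and (6) gives $R^{(1)}/T=(1-\lambda)\operatorname{Var}_p(\mu)+o(1)$. Finally, $\operatorname{Var}_p(\mu)\le\Gamma_0^2/4$. ∎

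## 4. THE AVERAGE-CASE FRONTIER

For $i\ne j$, let
$$O_{ij}=\{\theta:\ \mu_i<\mu_j,\ \max(\xi_i,\xi_j)<\xi_k\text{ for all }k\ne i,j\},\qquad \Sigma_{ij}=O_{ij}\cap\{\xi_i=\xi_j\}.$$
The sets $O_{ij}$ are open and disjoint, and their union $O$ has full measure. Let $\Sigma=\bigcup\Sigma_{ij}$.

On $O_{ij}$, write $\Gamma=\mu_j-\mu_i$. Let $\theta^\circ\in\Sigma_{ij}$ be $\theta$ with $v_j$ replaced by $v_i+\rho\Gamma$. Let $\nu$ be Lebesgue measure on $\Sigma_{ij}$ in the coordinates other than $v_j$, so that $d\theta=d(\xi_i-\xi_j)\,d\nu(\theta^\circ)$.

Fix a continuous prior density $q$ that has compact support in $\Omega$ and is positive at some point of $\Sigma$. Write $\langle f\rangle=\int fq\,d\theta$. Each $\xi_i-\xi_j$ has a bounded density under $q$, and hence so does $\Delta$.

On $\mathcal E_{ij}=\{(\theta,x):\theta\in O_{ij},\ \mu_i<x<\mu_j\}$, let $W_x$ be the set of allocations with $w\cdot\mu=x$. Define
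$$J(w)=\frac{s_i^2}{w_i}+\frac{s_j^2}{w_j},\qquad \phi(\theta,x)=\min_{w\in W_x}\sqrt{A(w)J(w)}. \tag{8}$$
Here $A(w)$ is the rate at which $w$ incurs the first regret, and $J(w)/T$ is the asymptotic variance with which it estimates $\xi_i-\xi_j$. Our constants are
$$P=\int_\Sigma\Big(\int_{\mu_i}^{\mu_j}\phi(\theta,x)\,dx\Big)q\,d\nu,\qquad P_0=\int_\Sigma\frac{\Gamma^2(s_i+s_j)}2\,q\,d\nu. \tag{9}$$

The next lemma supplies the dual variables for the lower bound and the allocations for the algorithm.

**Lemma 2** *Let $\eta\in(0,1)$, and write $x=\mu_i+\beta\Gamma$.*

*(a) The function $\phi$ is continuous on $\mathcal E_{ij}$. For $\theta\in\Sigma_{ij}$,*
$$\Gamma\big(\beta s_i+(1-\beta)s_j\big)\le\phi\le\Gamma\sqrt{\beta s_i^2+(1-\beta)s_j^2}. \tag{10}$$
*Hence $0<P_0\le P\le\frac43P_0$.*

*(b) There are smooth functions $a_i,a_j$ on $\mathcal E_{ij}$ with $s_ia_i+s_ja_j\ge(1-\eta)\phi$ and*
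$$w_ia_i^2+w_ja_j^2\le A(w)\quad\text{for all }w\in W_x. \tag{11}$$

*(c) There is a smooth map $w(\theta,\beta)\in W_x$ on $\Sigma_{ij}\times[0,1]$ with $\sqrt{A(w)J(w)}\le(1+\eta)\phi$ for $0<\beta<1$. It equals $(1-\beta)e_i+\beta e_j$ near $\Sigma_{ij}\times\{0,1\}$.*

*Proof.* The lower bound in (10) follows from $A(w)\ge w_i(\mu_i-x)^2+w_j(\mu_j-x)^2$ and Cauchy–Schwarz. The upper bound is the value at the two-arm mixture $(1-\beta)e_i+\beta e_j$. Its integral over $x$ is
$$\kappa=\frac23\,\Gamma^2\,\frac{s_i^2+s_is_j+s_j^2}{s_i+s_j}\le\frac23\,\Gamma^2(s_i+s_j). \tag{12}$$
This gives the bounds on $P$.

Fix $(\theta,x)\in\mathcal E_{ij}$. All $c_k(x)$ are positive, so $A$ is linear and positive on $W_x$. The map $z(w)=(w_i,w_j)/A(w)$ therefore sends segments to segments, and its image is compact and convex. Also $AJ=s_i^2/z_i+s_j^2/z_j$ is convex in $z$. At a minimizer $z^\star$, put $a_k=s_k/(\phi z_k^\star)$ for $k=i,j$. Then $s_ia_i+s_ja_j=\phi$, and the first-order optimality condition is exactly (11).

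Multiply these $a_k$ by a factor slightly below one. By compactness of the simplex, (11) then persists in a neighborhood of $(\theta,x)$. By Cauchy–Schwarz, (11) implies $\phi\ge s_ia_i+s_ja_j$, so $\phi$ is lower semicontinuous.

A minimizing allocation has $w_i,w_j>0$. It extends smoothly to nearby $(\theta,x)$ by moving mass between $i$ and $j$. So $\phi$ is also upper semicontinuous.

These local choices satisfy the inequalities of (b) and (c) on small neighborhoods. Near $\beta\in\{0,1\}$, the two-arm mixture satisfies (c), because the two sides of (10) agree at the endpoints. The conditions on $(a_i,a_j)$ are convex, and the sublevel sets of $AJ$ in $W_x$ are convex. A partition of unity therefore joins the local choices. ∎

### 4.1. Lower Bounds on Regret

**Theorem 3** *Let $B=B(T)=o(T)$, and consider any sequence of policies with $\langle R^{(1)}\rangle\le B$. Then $B\ge cT^{1/3}$ for large $T$, and*
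$$\liminf_{T\to\infty}\frac{B\,\langle R^{(2)}\rangle}{T^2}\ge P_0^2.$$
*If in addition $B/\sqrt T\to\infty$, the bound holds with $P^2$ in place of $P_0^2$.*

*Proof.* By (2), it suffices to bound $B\langle V\rangle$ from below.

*Step 1: the mean reward approaches a step function.* By (7) and Jensen's inequality,
$$|\langle R^{(1)}\rangle-\langle Q\rangle|\le C\sqrt{\langle Q\rangle\log T}, \tag{13}$$
so $\langle Q\rangle=o(T)$. Since $\mathbb E[T-\tau_*]\le\min(T,Q/\Delta)$, its prior average is at most $CyT+\langle Q\rangle/y$ for every $y>0$. Optimizing $y$ and using (7) gives
$$\langle V\rangle+\langle(m-\mu_*)^2\rangle\le C\sqrt{(\langle Q\rangle+1)/T}\to0. \tag{14}$$

Fix a smooth $\psi$ with $0\le\psi\le q$ and compact support in $O\cap\{q>0\}$, not identically zero on $\Sigma$. On this support $m$ is bounded, and $V\to0$ and $m\to\mu_*$ in $L^1(d\theta)$.

*Step 2: a covariance that measures the step.* Let $Z=\sum_k(Y-\mu_k)U_k$. By (3), $D_kV=\mathbb E[(Y-m)^2U_k]$ and $D_km=\mathbb E[(Y-m)U_k]$. Therefore
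$$\mathbb E[(Y-m)Z]=\sum_k\Big\{D_k\big[V+\tfrac12(m-\mu_k)^2\big]+(m-\mu_k)D_k\mu_k\Big\}.$$
Integrate against $\psi$ and move the outer derivatives onto $\psi$. By Step 1, the limit is obtained by putting $V=0$ and $m=\mu_*$, with derivatives taken in the sense of distributions.

Off $\Sigma$, the $k$th limiting term is $(\mu_*-\mu_k)D_k\mu_*=0$. Now cross $\Sigma_{ij}$ in the direction of increasing $\xi_i-\xi_j$. The function $\frac12(\mu_*-\mu_k)^2$ jumps by $\Gamma^2/2$ for $k=i$ and by $-\Gamma^2/2$ for $k=j$. The derivative $D_k(\xi_i-\xi_j)$ equals $s_i$ for $k=i$, equals $-s_j$ for $k=j$, and vanishes otherwise. Hence
$$\int\psi\,\mathbb E[(Y-m)Z]\,d\theta\to\int_\Sigma\frac{\Gamma^2(s_i+s_j)}2\,\psi\,d\nu=:P_\psi>0. \tag{15}$$

*Step 3: the first regret bounds the second moment of $Z$.* Pass to the natural parameters $(\mu_k/v_k,-1/(2v_k))$. In these coordinates $\nabla^2\log L$ is block diagonal, and its $k$th block is $-\tau_k$ times the Fisher information matrix of arm $k$.

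Let $b$ be the coefficient vector of $\sum_k(Y-\mu_k)D_k$, so that $Z=b\cdot\nabla\log L$. Each $D_k$ has unit Fisher length, so
$$Z^2L=b^{\mathsf T}(\nabla^2L)\,b+L\sum_k\tau_k(Y-\mu_k)^2.$$
Fix the history and integrate against $\psi\,d\theta$. Integrate the first term by parts twice. As $b$ is affine in $Y$ with smooth coefficients, this term contributes at most $C_\psi(1+Y^2)\int_{\operatorname{supp}\psi}L\,d\theta$. Now integrate over histories and use $\mathbb EY^2\le C$ to get
$$\int\psi\,\mathbb EZ^2\,d\theta\le\langle Q\rangle+C_\psi.$$

With (15), Cauchy–Schwarz gives
$$\liminf\,\langle V\rangle\big(\langle Q\rangle+C_\psi\big)\ge P_\psi^2.$$
Together with (14), this forces $\langle Q\rangle\ge cT^{1/3}$. Then (13) gives $\langle Q\rangle\le(1+o(1))B$. Letting $\psi\uparrow q$ on $O$ proves the first two claims.

*Step 4: the sharp constant.* Take $a_i,a_j$ from Lemma 2(b). Multiply both by a smooth cutoff with values in $[0,1]$ and compact support in $\mathcal E_{ij}$, and extend them by zero. Then (11) holds for every $x$.

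On $O_{ij}$, evaluate these functions at $(\theta,m(\theta))$. By (3), (11) and (6),
$$a_iD_im-a_jD_jm=\mathbb E\big[(Y-m)(a_iU_i-a_jU_j)\big]\le\sqrt{V\,(R^{(1)}+TV)}. \tag{16}$$

Let $G_k(\theta,x)=\int_{-\infty}^xa_k(\theta,y)\,dy$. Then
$$a_kD_km=D_k[G_k(\theta,m)]-(D_kG_k)(\theta,m),$$
and we pass to the limit as in Step 2. Off $\Sigma$ the limit vanishes, because $a_k(\theta,\mu_*)=0$. Across $\Sigma_{ij}$, the function $G_k(\theta,\mu_*)$ jumps by $\int_{\mu_i}^{\mu_j}a_k\,dx$. The left side of (16), integrated against $\psi$ over all the $O_{ij}$, thus converges to
$$\int_\Sigma\psi\int_{\mu_i}^{\mu_j}(s_ia_i+s_ja_j)\,dx\,d\nu.$$

Apply Cauchy–Schwarz to the integral of the right side of (16), noting that $R^{(1)}+TV\ge0$. Let the cutoffs increase to one, $\psi\uparrow q$ and $\eta\downarrow0$. We obtain
$$\liminf\,\langle V\rangle\big(B+T\langle V\rangle\big)\ge P^2.$$
If $B/\sqrt T\to\infty$, then $T\langle V\rangle^2\to0$ along any subsequence on which $B\langle V\rangle$ is bounded. Hence $\liminf B\langle V\rangle\ge P^2$. ∎

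### 4.2. Risk-Averse Learning Algorithms

We use two policies, MV-Commit for small budgets and MV-Blend for large ones. Both have a resolution parameter $\epsilon\in(0,1]$. Put
$$\delta=\epsilon+\Delta,\qquad g=(\epsilon/\delta)^{3/2}.$$
Since $\Delta$ has a bounded density, $\langle g^2\rangle\le\langle g\rangle\le C\epsilon$. Both policies start with the following routine, which has a further parameter $\ell\ge1$.

**Screening.** For $r=\lfloor\log_2(1/\epsilon)\rfloor,\dots,1,0$, play each arm $n_r=\lceil2\ell\epsilon^{-2}2^{-3r/2}\rceil$ times and compute an estimate $\tilde\theta_r$ from these plays alone. Stop if $\Delta(\tilde\theta_r)>2^r\epsilon$ or $r=0$. Return the last estimate $\tilde\theta$ and its best arm $I$.

The duration $H$ of screening never exceeds $5K\ell/\epsilon^2$.

**Lemma 3** *(a) There is $\zeta_0>0$ such that, for $0<\zeta\le\zeta_0$, with probability at least $1-C(\zeta^2\ell)^{-6}g^2$,*
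$$H\le C\ell g/\epsilon^2\quad\text{and}\quad|\tilde\theta-\theta|\le2\zeta\delta.$$
*(b) For every arm $k$, $\ \mathbb P[I=k]\le C\big(\epsilon/(\epsilon+\Delta_k)\big)^3$.*

*Proof.* Generate the samples of all rounds in advance. Let $\Lambda$ be a common Lipschitz constant of $\Delta$ and all the $\xi_k-\xi_l$, and put $\zeta_0=1/(4\Lambda)$.

(a) Let $r_0$ be the largest round index with $2^r\epsilon\le\Delta/2$, or $0$ if there is none. As $\Delta$ is bounded, $2^{r_0}\epsilon\ge c\delta$. By (4), the event
$$|\tilde\theta_r-\theta|\le\zeta2^r\epsilon\quad\text{for all }r\ge r_0$$
fails with probability at most $C\sum_{r\ge r_0}(\zeta^2\ell\,2^{r/2})^{-6}\le C(\zeta^2\ell)^{-6}g^2$.

On this event, $|\Delta(\tilde\theta_r)-\Delta|\le2^r\epsilon/4$ for $r\ge r_0$. Screening therefore stops at some $r\ge r_0$, so $H\le Cn_{r_0}\le C\ell g/\epsilon^2$. At the stopping round, $2^r\epsilon\le\max(\epsilon,4\Delta/3)\le2\delta$.

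(b) We may assume $y=\Delta_k/\epsilon\ge1$. Stopping in round $r$ with $I=k$ requires $\Lambda|\tilde\theta_r-\theta|\ge\epsilon(y+2^r)/2$. By (4), $\mathbb P[I=k]\le C\sum_{r\ge0}2^{9r}(y+2^r)^{-12}\le Cy^{-3}$. ∎

MV-Blend also needs a target allocation that passes smoothly from one arm to another near $\Sigma$. For a smooth allocation $w(\theta)$, define
$$F(w)=\sum_k\frac{v_k(\mu\cdot\partial_{\mu_k}w)^2+2v_k^2(\mu\cdot\partial_{v_k}w)^2}{w_k}.$$

**Lemma 4** *For every $\eta>0$ there are smooth allocations $w^\epsilon$ on $\Omega$ such that, uniformly in $\epsilon$ and on compact sets,*
$$w_k^\epsilon\ge cg,\qquad 1-w_*^\epsilon\le Cg,\qquad|\nabla w^\epsilon|\le Cg/\delta,\qquad|\nabla^2w^\epsilon|\le Cg/\delta^2, \tag{17}$$
*and*
$$\lim_{\epsilon\to0}\epsilon^{-1}\langle A(w^\epsilon)\rangle\le P+\eta,\qquad\lim_{\epsilon\to0}\epsilon\,\langle F(w^\epsilon)\rangle\le P+\eta. \tag{18}$$

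*Proof.* On $O_{ij}$, use the coordinates $\theta^\circ$ and $h=(\xi_i-\xi_j)/\epsilon$. Then $d\theta=\epsilon\,dh\,d\nu$ and $g=(1+|h|)^{-3/2}$. For a profile of allocations $u(\theta^\circ,h)$, define two functions on $\Sigma$:
$$\mathcal A[u]=\int_{\mathbb R}A(u)\,dh,\qquad\mathcal F[u]=\int_{\mathbb R}(\mu\cdot\partial_hu)^2J(u)\,dh.$$

*A nearly optimal profile.* Take $w(\theta^\circ,\beta)$ from Lemma 2(c), with a tolerance $\eta'$. Solve
$$\Gamma\,\partial_h\beta=\sqrt{A(w)/J(w)},\qquad\beta(0)=\tfrac12, \tag{19}$$
and let $u^1=w(\theta^\circ,\beta(h))$.

Since $w$ is the two-arm mixture near the endpoints, the right side of (19) is $\beta(1-\beta)$ times a smooth positive function on $\Sigma_{ij}\times[0,1]$. So $u^1$ tends to $e_i$ as $h\to-\infty$ and to $e_j$ as $h\to\infty$. The convergence is exponential, together with the first two derivatives, locally uniformly in $\theta^\circ$. The substitution $x=\mu\cdot u^1$ gives
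$$\mathcal A[u^1]=\mathcal F[u^1]=\int_{\mu_i}^{\mu_j}\sqrt{AJ}\,dx\le(1+\eta')\int_{\mu_i}^{\mu_j}\phi\,dx.$$

*A default allocation.* Let $p_k\propto e^{-\xi_k/\epsilon}$, and set
$$\gamma=\frac1K\sum_kp_k\sum_{l\ne k}\Big(1+\frac{(\xi_k-\xi_l)^2}{\epsilon^2}\Big)^{-3/4},\qquad w_k^0=(1-\gamma)p_k+\frac\gamma K.$$
The vector $p-e_*$ and its derivatives with respect to $\xi/\epsilon$ are $O(e^{-\Delta/\epsilon})$. The term $k=*$ of $\gamma$ is of exact order $g$, and its first two derivatives in $\theta$ are $O(g/\delta)$ and $O(g/\delta^2)$. Hence $w^0$ satisfies (17).

At fixed $(\theta^\circ,h)$, as $\epsilon\to0$, $w^0$ tends to the profile $u^0$ given by
$$p=\frac{e_i+e^he_j}{1+e^h},\qquad\gamma=\frac{(1+h^2)^{-3/4}}K.$$
Both $\mathcal A[u^0]$ and $\mathcal F[u^0]$ are bounded on $\Sigma\cap\operatorname{supp}q$.

*Joining the two.* Let $\chi:\Omega\to[0,1)$ be smooth with compact support in $O$, and put $w^\epsilon=(1-\chi)w^0+\chi u^1$. Then (17) holds, because $\max\chi<1$, the tails of $u^1$ are exponential, and $\delta$ is bounded on compact sets. At fixed $(\theta^\circ,h)$,
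$$w^\epsilon\to u:=(1-\chi(\theta^\circ))u^0+\chi(\theta^\circ)u^1,\qquad\epsilon\nabla w_k^\epsilon\to\partial_hu_k\,\nabla(\xi_i-\xi_j).$$
By (17), $A(w^\epsilon)$ and $\epsilon^2F(w^\epsilon)$ are at most $Cg$, which is integrable in $h$. By dominated convergence, the two limits in (18) equal $\int_\Sigma\mathcal A[u]q\,d\nu$ and $\int_\Sigma\mathcal F[u]q\,d\nu$.

Let $\chi$ increase to the indicator of a relatively compact open subset $O'$ of $O$. Use dominated convergence for $\mathcal A$ and convexity in $u$ for $\mathcal F$. The upper limits of both integrals are then at most
$$(1+\eta')P+C\int_{\Sigma\setminus O'}q\,d\nu,$$
with $C$ independent of $O'$. Taking $\eta'$ small, $O'$ large and $\chi$ close to the indicator proves (18). ∎

The two policies can now be stated.

**MV-Commit.** Screen with $\ell=1$, then play arm $I$ until time $T$.

**MV-Blend.** Let $N=T\epsilon^2$, $\alpha=N^{-1/16}$ and $w=w^\epsilon$.

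1. Screen with $\ell=N^{3/4}$.
2. Play each arm $k$ a further $\tilde n_k=\lfloor(1-\alpha)Tw_k(\tilde\theta)\rfloor$ times, and compute $\hat\theta$ from these plays alone.
3. Use the remaining plays to make $|\tau_k-Tw_k(\hat\theta)|\le1$ for all $k$. If this is impossible, or if $\hat\theta$ is undefined, play arbitrarily.

**Theorem 4** *There is a constant $C_0$ such that $\Phi_T(B)=O(T^2/B)$ whenever $C_0T^{1/3}\le B=o(T)$. If in addition $B/\sqrt T\to\infty$, then*
$$\lim_{T\to\infty}\frac{B\,\Phi_T(B)}{T^2}=P^2.$$

*Proof. Step 1: MV-Commit.* Suppose $T\epsilon^2\ge5K$, so that screening fits within the horizon. Lemma 3 with $\zeta=\zeta_0$ gives
$$\mathbb EH\le Cg/\epsilon^2,\qquad\mathbb E\Delta_I\le C\epsilon g,\qquad\mathbb E[T-\tau_*]\le\mathbb EH+T\,\mathbb P[I\ne*]\le CTg.$$

Replacing $Y$ by $\mu_I$ in (1) can only increase the sum of squares. After this replacement, each screening play contributes at most $C(1+X(t)^2)$ to the regret, and each later play contributes $\Delta_I$ in conditional expectation. Hence $R^{(1)}\le C\,\mathbb EH+T\,\mathbb E\Delta_I$. Using (2) and (7) for the second regret, we get
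$$\langle R^{(1)}\rangle\le C_1(1/\epsilon+T\epsilon^2),\qquad\langle R^{(2)}\rangle\le CT^2\epsilon.$$
Take $C_0=2C_1$ and $\epsilon=C_0/B$. This proves $\Phi_T(B)\le CT^2/B$ for $C_0T^{1/3}\le B\le c\sqrt T$.

*Step 2: MV-Blend reaches its target.* Let $\epsilon\to0$ and $N\to\infty$. The first two stages fit within the horizon, since $H\le5KN^{-1/4}T=o(\alpha T)$.

Let $\mathcal N$ be the ball of radius $2N^{-1/8}\delta$ around $\theta$. On $\mathcal N$, the quantities $\delta$ and $g$ change by bounded factors. So (17) gives
$$w_k(\theta')=(1+O(N^{-1/8}))\,w_k(\theta)\quad\text{for }\theta'\in\mathcal N. \tag{20}$$

Let $\mathcal G_1$ be the event that $\tilde\theta\in\mathcal N$ and $H\le CN^{-1/4}Tg$. By Lemma 3(a) with $\zeta=N^{-1/8}$, it fails with probability at most $CN^{-3}g^2$. On $\mathcal G_1$,
$$\tilde n_k=(1-\alpha+o(\alpha))\,Tw_k(\theta)\ge cTg\ge c'N.$$
Let $\mathcal G=\mathcal G_1\cap\{\hat\theta\in\mathcal N\}$. Since $Tg\delta^2=N(\delta/\epsilon)^{1/2}$, the bound (4) gives $\mathbb P[\mathcal G^c]\le CN^{-3}g^2$.

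On $\mathcal G$, arm $k$ has been played $(1-\alpha+o(\alpha))Tw_k(\theta)$ times after two stages. By (20), this is below $Tw_k(\hat\theta)-1$. The third stage therefore succeeds.

*Step 3: the regrets of MV-Blend.* Step 2 and $w_k\ge cg$ give $\mathbb E\tau_k\le(1+o(1))Tw_k(\theta)$. Applying (5) with $x=\mu\cdot w(\theta)$ yields
$$R^{(1)}\le(1+o(1))\,TA(w). \tag{21}$$

For the variance, write
$$Y-\mu\cdot w(\theta)=\frac1T\sum_kM_k+\mu\cdot\Big(\frac\tau T-w(\theta)\Big).$$
The first term is $O(T^{-1/2})$ in $L^2$. The second term is always bounded. On $\mathcal G$, Taylor's formula and (17) show that it equals
$$\Xi+O\Big(\frac{g|\hat\theta-\theta|^2}{\delta^2}+\frac1T\Big),\qquad \Xi=\sum_k\mu_k\nabla w_k(\theta)\cdot(\hat\theta-\theta).$$

Condition on a screening outcome in $\mathcal G_1$. The coordinates of $\hat\theta-\theta$ are then independent and centered, with variances $v_k/\tilde n_k$ and $2v_k^2/(\tilde n_k-1)$. Hence $\mathbb E[\Xi^2\mathbf 1_{\mathcal G}]\le(1+o(1))F(w)/T$.

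By (4), the quadratic remainder on $\mathcal G$ has $L^2$ norm at most $C/(T\delta^2)\le Cg/N$. The event $\mathcal G^c$ contributes at most $CN^{-3/2}g$ to the $L^2$ norm. Altogether,
$$\sqrt V\le(1+o(1))\sqrt{F(w)/T}+Cg/N+C/\sqrt T. \tag{22}$$
The squares of the last two terms have prior averages $O(\epsilon/N^2)$ and $O(1/T)$. Both are $o(1/(T\epsilon))$.

Combining (2), (18), (21) and (22) gives
$$\langle R^{(1)}\rangle\le(P+\eta+o(1))\,T\epsilon,\qquad\langle R^{(2)}\rangle\le(P+\eta+o(1))\,T/\epsilon.$$
For $\sqrt T\ll B\ll T$, take $\epsilon=B/((P+2\eta)T)$. Letting $T\to\infty$ and then $\eta\downarrow0$ gives $\limsup B\Phi_T(B)/T^2\le P^2$. Theorem 3 gives the matching lower bound.

*Step 4: all budgets.* Every subsequence has a further subsequence along which $B/\sqrt T$ either diverges or is bounded. In the first case use Step 3. In the second, use Step 1 with the budget $\min(B,c\sqrt T)$, which is of order $B$. Thus $B\Phi_T(B)/T^2$ is bounded. ∎

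We have not determined the leading constant for $B=O(\sqrt T)$. In that range, Theorems 3 and 4 give the order of the frontier and the lower bound $P_0^2$.

## 5. EXAMPLES

**Two arms.** For $K=2$, the set $W_x$ contains only the two-arm mixture. By (12),
$$P=\frac23\int_\Sigma(\mu_1-\mu_2)^2\,\frac{s_1^2+s_1s_2+s_2^2}{s_1+s_2}\,q\,d\nu.$$
By (19), the optimal share $\beta$ of the higher-mean arm $j$ solves
$$\frac{d\beta}{dh}=\frac{\beta(1-\beta)}{\sqrt{\beta s_i^2+(1-\beta)s_j^2}}.$$
This is a skewed logistic curve in the scaled mean-variance gap $h$.

**A suboptimal arm as a bridge.** Let $K\ge3$ and $\theta\in\Sigma_{ij}$. For $0<\beta<1$, put
$$x=\mu_i+\beta\Gamma,\qquad y=\mu_i+\Gamma\,\frac{\beta s_i^2}{\beta s_i^2+(1-\beta)s_j^2}.$$
At the two-arm mixture, the numbers $a_k=s_k/(\sqrt{AJ}\,z_k)$ from the proof of Lemma 2 satisfy $a_k^2=(\mu_k-x)(\mu_k-y)$ for $k=i,j$. Also, every $w\in W_x$ satisfies
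$$A(w)=\sum_kw_k\big[\Delta_k+(\mu_k-x)(\mu_k-y)\big].$$
By convexity, (11) is necessary and sufficient for optimality. Any single other arm can be given a small positive weight within $W_x$. The two-arm mixture is therefore optimal in (8) if and only if
$$\Delta_k\ge(x-\mu_k)(\mu_k-y)\quad\text{for all }k\ne i,j. \tag{23}$$

If no other arm has its mean in $(\mu_i,\mu_j)$, then (23) holds for all $\beta$, and $\int\phi\,dx$ equals the two-arm value $\kappa$ of (12).

On the other hand, $v_j=v_i+\rho\Gamma$ implies $s_j>s_i$, and hence $y<x$. Every point of $(\mu_i,\mu_j)$ lies in $(y,x)$ for some $\beta$. So an arm with an intermediate mean and a sufficiently small fixed gap $\Delta_k>0$ violates (23) on an interval of $\beta$. In that case $\int\phi\,dx<\kappa$. On this interval, the optimal allocation gives a constant fraction of the horizon to arms that are strictly worse than both tied arms.
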